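# A Direct Proof of the Population Size Theorem for Racing-Based Genetic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoock and Teytaud deduced their theorem on the population size $\lambda$ in noisy genetic programming from quoted estimates on Bernstein races. We give a self-contained proof whose only probabilistic tools are Markov's inequality and union bounds. The upper bound is proved as stated. The lower bounds are proved for a risk $\delta\le 1/10$, variances bounded below, and bad mutations close to the parent. They need two corrections, both forced by counterexamples: $\lambda$ must be capped, and one logarithm becomes a double logarithm when samples are doubled between tests.

## 1 Introduction

**Racing-based genetic programming** (RBGP) [3] draws $\lambda$ mutations of a program and samples their noisy fitnesses. It stops when one of them is certified to be an improvement, and draws a new population when all are certified to gain less than a threshold $\epsilon$.

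**The population size theorem** is Theorem 1 of Hoock and Teytaud [4]. Suppose that a mutation gains $q>\epsilon$ with probability $f$, and is otherwise no improvement. Let $T$ be the number of evaluations needed to find an improvement with probability $1-2\delta$. The theorem asserts that

$$\lambda\ge\Big\lceil\frac{\log\delta}{\log(1-f)}\Big\rceil\ \Longrightarrow\ T=\Theta\Big(\frac{\lambda}{q^2}\log\frac{\lambda}{q\delta}\Big),\tag{1}$$

$$\lambda\le\frac{\log(1/2)}{\log(1-f)}\ \Longrightarrow\ T=\Omega\Big(\frac1{\epsilon^2}\log\frac1{f^2\epsilon\delta}\Big).\tag{2}$$

Read literally, the lower bounds are false (Section 4). We prove the upper bound as it stands. We prove the lower bounds for $\delta\le1/10$, variances bounded below and bad mutations within $O(\epsilon)$ of the parent, with two corrections:

- The lower bound in (1) is restricted to $\lambda$ at most polynomial in $1/(f\delta)$. This covers the size recommended in [4].
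- If samples are doubled between tests, then $1/q$ and $1/\epsilon$ inside the logarithms are replaced by their logarithms. If every sample is followed by a test, the formulas are unchanged.

**Earlier work.** The only proof we know is that of [4]. It asks whether the first population contains a good mutation, an idea that we keep. The rest is delegated to a two-sided estimate of the duration of a race, which is attributed to [8] and not proved in [4]. The analysis of races rests in turn on the empirical Bernstein inequality, classically obtained by combining Bernstein's inequality with a concentration bound for the sample variance [1, 6]. Work on the most biased coin [2, 5] treats a similar model, but with other algorithms, and with lower bounds governed by the gap $q$ instead of the threshold $\epsilon$.

**The present proof** uses none of these results. One inequality, proved by differentiating a product, does all the work. At the confidence level of the race, it gives the upper bound. At a slightly smaller level, it shows that early decisions are rare, and both lower bounds follow by counting. The count even strengthens the $\log(1/f)$ of (2) to a factor $1/f$.

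The first step of that inequality, Eq. 6 below, was conjectured by Wang and Zhao [10] and proved by Ming, Ramdas, Shen, Wang and Waudby-Smith [7]. Our argument for it is a continuous version of their monotone stopping argument, and avoids their symmetric polynomials. Deriving variance-sensitive bounds from such products is the betting method of [9, 11].

## 2 Framework and notations

Fitness is measured relative to the parent. The evaluations of a mutation are i.i.d. variables in $[-1,1]$, with mean $\mu$ and variance $\sigma^2$. Mutations are drawn independently. Each is *good* ($\mu=q$) with probability $f$, and *bad* ($\mu\le0$) otherwise. Throughout, $0<\epsilon\le q\le1$, $0<f<1$ and $0<\delta<1/2$.

For evaluations $X_1,\dots,X_n$ with average $\bar X$, let $\hat\sigma^2=\frac1n\sum_j(X_j-\bar X)^2\le1$, and define the radius

$$D(x)=\hat\sigma\sqrt{2x/n}+3x/n.$$

Clearly,

$$D(x)\le5\sqrt{x/n}\ \text{ if } x\le n,\qquad D(\theta x)\le\sqrt\theta\,D(x)\ \text{ if } 0<\theta\le1.\tag{3}$$

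Fix $c>1$, let $\delta_i$ be proportional to $i^{-c}$ with $\sum_{i\ge1}\delta_i=\delta$, and put

$$L_{i,k}=\log\frac{\pi^2\lambda k^2}{2\delta_i}>1.$$

```
for race i = 1, 2, ... do
  draw λ mutations
  for round k = 1, 2, ..., while some mutation remains, do
    for each remaining mutation do
      bring its number of evaluations to n_k
      if      average − D(L_{i,k}) > 0          then accept it and stop
      else if average + D(L_{i,k} + log 2) < ε  then discard it
```

**Algorithm 1:** RBGP up to its first acceptance, with the constants of [4].

A mutation is *decided* when it is accepted or discarded. Let $\tau\le\infty$ be the total number of evaluations. Then $T$ is the least $t$ such that, with probability at least $1-2\delta$, a good mutation is accepted and $\tau\le t$. We draw in advance all populations and an infinite sequence of evaluations for each mutation, so that every test is defined whether or not it is performed.

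**Schedules.** Algorithm 2 of [4] doubles the sample at each round, while its Algorithm 3 equates the numbers of samples and of tests. Doubling is evidently intended, but we treat both:

| Schedule | $n_k$ | $\kappa(p)$ |
|---|---|---|
| unit | $k$ | $1/p$ |
| doubling | $2^{k-1}$ | $\log(e/p)$ |

For $0<p\le1$, set

$$N(p)=\frac1{p^2}\log\frac{\lambda\,\kappa(p)}{\delta}.$$

This function is decreasing in $p$. For each fixed $\gamma>0$,

$$\min\{n_k:\ n_k\ge\gamma L_{1,k}/p^2\}=\Theta(N(p)).\tag{4}$$

To check this, write $\Lambda=p^2N(p)\ge\log2$. Any $n_k$ in the set is at least $\gamma/p^2$, so $k=\Omega(\kappa(p))$ and $L_{1,k}=\Omega(\Lambda)$. Conversely, for $C\ge2$ some $n_k$ lies in $[CN(p),2CN(p)]$. Its index is $k=O(C\Lambda\kappa(p)^2)$, so $\gamma L_{1,k}=O(\Lambda+\log C)$. This is at most $C\Lambda$ when $C$ is a large constant.

**Assumptions for the lower bounds.** For constants $s>0$ and $B\ge0$:

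**(H)** Every mutation has $\sigma^2\ge s$ and $\mu\ge-B\epsilon$, and $\delta\le1/10$.

The first two conditions are the standing assumptions of [4, Section 2], with $\sigma^2=\Theta(1)$ required of every mutation and not only of the noisiest. Implied constants depend only on $c$, $s$, $B$ and the exponent $A$ in Theorem 1.

### 2.1 The radius covers the error

**Lemma 1: deviation bound.** *For i.i.d. $X_1,\dots,X_n\in[-1,1]$ with mean $\mu$, and $x>0$,*

$$\mathbb P\big(\bar X-\mu\ge D(x)\big)\le e^{-x}.\tag{5}$$

**Proof:** The case $\mu=-1$ is trivial. Otherwise put $Y_j=X_j-\mu$ and, for $t\in J=[0,1/(1+\mu)]$,

$$W(t)=\prod_j(1+tY_j),\qquad I(t)=\mathbf 1\Big\{\max_{0\le v\le t}W(v)<e^x\Big\}.$$

All factors are nonnegative, so $I(t)$ is nonincreasing in each $Y_j$. Hence $Y_jI(t)\le Y_jI_j(t)$, where $I_j$ is $I$ with $Y_j$ replaced by $0$. Since $Y_j$ is centred and independent of the other variables,

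$$\mathbb E[W'(t)I(t)]\le\sum_j\mathbb E\Big[Y_j\,I_j(t)\prod_{l\ne j}(1+tY_l)\Big]=0.$$

Therefore $1+\int_JW'I\,dt$ has mean at most $1$. This variable is the value of $W$ stopped when it first reaches $e^x$, or at the end of $J$. It is nonnegative, so Markov's inequality gives

$$\mathbb P\big(\max\nolimits_JW\ge e^x\big)\le e^{-x}.\tag{6}$$

Now suppose that $d=\bar X-\mu\ge D(x)$. We exhibit $t\in J$ with $W(t)\ge e^x$. Take

$$a=\frac xn,\qquad u=\frac1{3+\hat\sigma/\sqrt{2a}}\le\frac13,\qquad t=\frac u{1-ud}.$$

Then $t\in J$, because $ud<1$ and $u(1+\bar X)\le1$. Moreover,

$$1+tY_j=\frac{1+u(X_j-\bar X)}{1-ud}.$$

For $y\ge-2u$ we have $y-\log(1+y)=\int_0^y\frac{v\,dv}{1+v}\le\frac{y^2}{2(1-2u)}$. Also $-\log(1-ud)\ge ud$ and $\frac{u\hat\sigma}{1-2u}\le\sqrt{2a}$. Thus

$$\frac1n\log W(t)\ \ge\ ud-\frac{u^2\hat\sigma^2}{2(1-2u)}\ \ge\ u\Big(3a+\frac{\hat\sigma\sqrt{2a}}2\Big)=a.\qquad\square$$

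Let $R$ be the event that $|\bar X-\mu|<D(L_{i,k})$ for every race $i$, every mutation of that race and every round $k$. Apply Lemma 1 to $X$ and $-X$. Conditionally on the mutations drawn, $R$ fails with probability at most

$$2\lambda\sum_{i,k}e^{-L_{i,k}}=\tfrac23\delta<\delta.$$

*On $R$, no bad mutation is accepted and no good mutation is discarded.*

### 2.2 Early decisions are rare

**Lemma 2: cost of a decision.** *Assume (H) and fix $\theta\in[0.9,1)$. Consider any given mutation, and let $p=q$ if it is good and $p=\epsilon$ if it is bad. Outside an event of probability at most $\eta=\frac32(\delta/\lambda)^\theta$, it can be decided only at rounds with $n_k=\Omega(N(p))$. The implied constant also depends on $\theta$.*

**Proof:** Let $i$ be its race. Fix $k$, and write $L=L_{i,k}$, $x=\theta L$ and $a=x/n_k$. Apply Lemma 1 to $X$, $-X$ and $-X^2$, and exclude the three exceptional events. Over all $k$, the excluded probability is at most

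$$3\sum_ke^{-\theta L_{i,k}}\le3\,(2/\pi^2)^{0.9}\,\zeta(1.8)\,(\delta/\lambda)^\theta\le\eta,$$

since $(2/\pi^2)^{0.9}<1/4$ and $\zeta(1.8)<2$.

The radius cannot be small. Indeed, if $a\le1$, Eq. 3 gives

$$\sigma^2-\hat\sigma^2=\big(\mathbb EX^2-\overline{X^2}\big)+\big(\bar X^2-\mu^2\big)\le5\sqrt a+10\sqrt a.$$

Hence $s\sqrt a\le\hat\sigma\sqrt a+15a\le5D(x)$, which also holds trivially if $a>1$. By Eq. 3 again,

$$s\sqrt{L/n_k}\le5D(L).\tag{7}$$

But a decision needs a small radius. Either decision implies

$$D(L)<|\bar X|+\epsilon\le|\mu|+\epsilon+D(\theta L)\le(B+2)p+\sqrt\theta\,D(L),$$

so $D(L)=O(p)$. With Eq. 7, this gives $n_k=\Omega(L/p^2)$. Since $L\ge L_{1,k}$, Eq. 4 concludes. $\square$

Call a mutation *hasty* if its exceptional event occurs. Under (H), $\eta\le\frac32\delta^{0.9}<\frac15$. By Markov's inequality, conditionally on the mutations drawn, any given finite set of them satisfies

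$$\mathbb P(\text{more than half are hasty})\le2\eta<2/5.\tag{8}$$

## 3 Running time of racing-based GP

### 3.1 Threshold below the gain: $q>\epsilon$

**Theorem 1: large and small populations.** *Let $q>\epsilon$, and use either schedule.*

- *If $\lambda\ge\lceil\log\delta/\log(1-f)\rceil$, then $T=O(\lambda N(q))$. If moreover (H) holds and $\lambda\le(f\delta)^{-A}$ for a constant $A\ge1$, then*
$$T=\Theta\Big(\frac\lambda{q^2}\log\frac{\lambda\,\kappa(q)}\delta\Big).$$
- *If (H) holds and $\lambda\le\lambda_0:=\log(1/2)/\log(1-f)$, then $T=\Omega(N(\epsilon)/f)$. In particular,*
$$T=\Omega\Big(\frac1{\epsilon^2}\log\frac{\kappa(\epsilon)}{f^2\delta}\Big).$$

**Proof:** There are three bounds to prove.

*Large population, upper bound.* Since $(1-f)^\lambda\le\delta$, with probability at least $1-2\delta$ the event $R$ holds and the first population contains a good mutation. That mutation is never discarded. At the first round with $n_k\ge100L_{1,k}/q^2$, its radius $D=D(L_{1,k})$ is at most $q/2$ by Eq. 3, so $\bar X-D>q-2D\ge0$. Thus some mutation, necessarily good, is accepted by that round. By Eq. 4, $\tau\le\lambda n_k=O(\lambda N(q))$.

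*Large population, lower bound.* Take $\theta=1-\frac1{10(A+1)}$. Since $\lambda/\delta\le(f\delta)^{-(A+1)}$, the first population contains a hasty good mutation with probability at most

$$f\lambda\eta=\tfrac32f\delta\,(\lambda/\delta)^{1-\theta}\le\tfrac32(f\delta)^{0.9}<\tfrac15.$$

By Eq. 8, with probability at least $1-\frac1{10}-\frac15-\frac25>2\delta$, the event $R$ holds, at most half of this population is hasty, and its hasty members are all bad.

The first race then cannot end until a non-hasty mutation is decided. Let $k$ be the first round at which this happens. Lemma 2 gives $n_k=\Omega(N(q))$. Also $k\ge2$, because all radii exceed $2$ in round $1$. Every non-hasty mutation has completed round $k-1$, so

$$\tau\ge\tfrac\lambda2n_{k-1}\ge\tfrac\lambda4n_k=\Omega(\lambda N(q)).$$

*Small population.* Take $\theta=0.9$. The first $\lfloor\lambda_0/\lambda\rfloor$ populations contain $m$ mutations, where $\lambda_0/2\le m\le\lambda_0$. Since $\lambda_0\ge1$, we have $\frac12=(1-f)^{\lambda_0}\ge1-f\lambda_0$, so $m\ge1/(4f)$.

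These $m$ mutations are all bad with probability at least $\frac12$. Given this, with probability at least $1-\frac1{10}-\frac25=\frac12$, the event $R$ holds and at most half of them are hasty. All of them must then be discarded before the algorithm stops. By Lemma 2, with probability at least $\frac14>2\delta$,

$$\tau\ge\tfrac m2\,\Omega(N(\epsilon))=\Omega(N(\epsilon)/f).$$

Finally, $y=\log(\kappa(\epsilon)/\delta)\ge2$, so $y/f\ge y+2(1/f-1)\ge y+\log(1/f^2)$. This gives the last formula. $\square$

**Remark:** For the unit schedule, the two displayed formulas are exactly (1) and (2). For doubling, the upper bound implies that of (1), since $\log(e/q)\le1/q$. The recommended population size satisfies the cap with $A=1$, because

$$\Big\lceil\frac{\log\delta}{\log(1-f)}\Big\rceil\le\frac{1+\log(1/\delta)}f\le\frac1{f\delta}.$$

### 3.2 Any population size: $q\ge\epsilon$

The following by-product is used in Section 4.

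**Theorem 2: several races.** *Let $z=1/(1-(1-f)^\lambda)$ and $r=\lceil z\log(1/\delta)\rceil$. Then*

$$T=O\Big(\frac{r\lambda}{\epsilon^2}\log\frac{r\lambda\,\kappa(\epsilon)}\delta\Big).$$

*If $q=\epsilon$, (H) holds and $\lambda\le(f\delta)^{-A}$, then also $T=\Omega(z\lambda N(\epsilon))$.*

**Proof:** If $n_k>200L_{r,k}/\epsilon^2$, both radii are below $\epsilon/2$ in every race $i\le r$, and a decision is forced. Eq. 4, with $\delta/r^c$ in place of $\delta$, therefore bounds the cost of the first $r$ races as claimed. With probability at least $1-2\delta$, the event $R$ holds and one of these races contains a good mutation. A good mutation is then accepted by race $r$.

The lower bound arguments for Theorem 1 used neither $q\ne\epsilon$ nor a lower bound on $\lambda$. If $\lambda>\lambda_0$, then $z\le2$ and the first argument applies. Otherwise $1/z\ge\lambda f(1-f)^{\lambda-1}\ge\lambda f/2$ and the second applies. $\square$

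**Remark:** For doubling, $z\lambda N(\epsilon)$ is the order asserted in Theorem 2 of [4]. Our upper bound exceeds it by logarithmic factors, and we do not claim that assertion without them.

## 4 Why the statement had to be corrected

Nothing in this section is used in the proofs above.

**The double logarithm.** Use doubling, and fix $f$, $\delta$ and $\lambda$. In the range of (1), Theorem 1 gives $T=O(q^{-2}\log\log(1/q))$ as $q\to0$. In the range of (2), Theorem 2 gives $T=O(\epsilon^{-2}\log\log(1/\epsilon))$ as $\epsilon\to0$. These contradict the lower bounds in (1) and (2). The double logarithm does appear in Eq. 4 of [4], but is lost in the statement of the theorem.

**The cap on $\lambda$.** In a huge population, some good mutation is accepted early by luck. Take either schedule, evaluations in $\{-1,1\}$, bad mean $0$, $f=1/2$ and $\delta=1/10$. Fix a small $q>\epsilon$, and let $\lambda\to\infty$.

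Let $k$ be the first round with $a:=L_{1,k}/n_k\le q/4$. Then $a\ge q/8$ and $L_{1,k}\sim\log\lambda$. The acceptance radius is at most $b=\sqrt{2a}+3a$, and $0<b-q\le\sqrt{2a}-a$. By Stirling's formula, a good mutation has $\bar X>b$ with probability at least $\exp(-n_kh-O(\log n_k))$, where $h$ is the binomial rate. For small $q$,

$$h=\int_q^b\frac{b-v}{1-v^2}\,dv\le\frac{(\sqrt{2a}-a)^2}{2(1-b^2)}\le a(1-\sqrt a).$$

The probability is therefore at least $\lambda^{-1+\sqrt{q/8}-o(1)}$, so the first population contains such a mutation with probability tending to $1$. On $R$ it is not discarded earlier. Hence $T\le\lambda n_k\le9\lambda(\log\lambda)/q$ for large $\lambda$. Since $q$ is arbitrarily small, the lower bound in (1) cannot hold uniformly in $\lambda$ and $q$.

**The risk and the variance.** Some restriction on $\delta$ is needed in (2), though we have not optimized the value $1/10$. For $f=1/2$, $\lambda=1$ and $\delta=0.4$, the first race succeeds at cost $O(N(q))$ with probability at least $(1-\delta)/2>1-2\delta$, however small $\epsilon$ is.

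It is also not enough that the largest variance be $\Theta(1)$. If bad mutations are noiseless, they are discarded once $3(L_{i,k}+\log2)/n_k<\epsilon$. With the other parameters fixed, this gives $T=O(\epsilon^{-1}\log(1/\epsilon))$ as $\epsilon\to0$.

## 5 Conclusion

- **The proof.** Lemma 1 at level $L$ shows that decisions are correct, and at level $\theta L$ that they are slow. No prior estimate of the duration of a race is needed.
- **The population size.** The recommendation of [4] survives the corrections. The choice $\lambda=\lceil\log\delta/\log(1-f)\rceil$ costs $O(\lambda N(q))$ for every $\epsilon<q$. Under (H), any $\lambda\le\log(1/2)/\log(1-f)$ costs $\Omega(N(\epsilon)/f)$, which is unbounded as $\epsilon\to0$.
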